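# Entropy and the Minimum Probability of Drawdown in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fund pays out more than riskless interest and invests to avoid falling to a fixed fraction of its running maximum. We find the minimum probability of this event, up to constant factors, in a class of incomplete Brownian markets. The class is defined by an ergodic equation and growth conditions, and it contains the Heston and Kim–Omberg models. Apart from the constants, the market enters through one number, the minimal entropy rate of its martingale measures. The bounds are uniform over net payouts whose elasticity lies between a fixed negative number and $1$. They require a small net payout rate and a horizon, finite or infinite, that is at least a constant multiple of the time for which riskless investment would postpone drawdown. One strategy attains the bounds for all such horizons. For the same markets and payouts, with no smallness condition, we give a necessary and sufficient integral test for drawdown to be avoidable forever with positive probability.

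## 1. Introduction

We study how small a fund can make its *probability of drawdown* when investment opportunities are random and cannot be fully hedged. Drawdown occurs when the value of the fund falls to $\alpha\in(0,1)$ times its running maximum. When its value is $w$, the fund pays out the riskless interest $rw$ plus a *net payout* $a(w)>0$.

The problem belongs to the literature on controlling wealth to reach a goal. For a one-dimensional diffusion, Pestien and Sudderth (1985) showed that ruin is least likely when the ratio of drift to variance is maximized; Bäuerle and Bayraktar (2014) gave a pathwise proof. Angoshtari, Bayraktar, and Young (2016a) proved that, in a Black–Scholes market, the same rule minimizes the infinite-horizon probability of drawdown for a general payout. Chen et al. (2015) and Angoshtari et al. (2016b) treated an exponential lifetime, with proportional and constant payouts, respectively.

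These solutions rest on ordinary differential equations, which are lost when the Sharpe ratio is random or the horizon is fixed. For lifetime ruin under stochastic volatility, Bayraktar, Hu, and Young (2011) obtained a dual game, expansions for fast and slow factors, and numerical solutions. Agarwal and Sircar (2018) allowed a random Sharpe ratio but used drawdown as a constraint. We know of no earlier matching bounds for the minimum probability of drawdown in such markets.

Our starting point is a reading of the formula of Angoshtari et al. (2016a). Let
$$
T(m)=\int_{\alpha m}^m\frac{du}{a(u)}.
$$
This *run-down time* is how long a fund at its maximum $m$ can postpone drawdown by holding only the riskless asset. Between $\alpha m$ and $m$, their scale density falls by the factor $e^{-\delta T(m)}$, in which $\delta$ is half the squared Sharpe ratio. The exponent $\delta T(m)$ is the relative entropy of the risk-neutral measure over the run-down time.

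We prove that entropy governs the problem well beyond the Black–Scholes market. Let the market satisfy Assumption 2.1 below, which requires neither completeness nor a Markov structure, and let $h$ be its minimal entropy rate. Suppose that $wa'(w)/a(w)$ is bounded below and is at most $1$. Theorem 3.1 shows that, for a fund at its maximum $m$, the minimum probability of drawdown before time $t\le\infty$ is within constant factors of
$$
\min\left\{1,\ \int_0^t e^{-hT(m_s)}\,ds\right\},\qquad\text{in which }\ \frac{dm_s}{ds}=a(m_s),\quad m_0=m,
$$
provided $T(m)$ and $t/T(m)$ exceed fixed constants. The factors are uniform in $m$, $t$, and the payout, given the bound on its elasticity. The strategy that attains the bound does not depend on $t$. We do not identify the best constants or an exact optimizer.

Theorem 4.1 needs no condition on the size of $T(m)$. It states that drawdown can be avoided forever with positive probability if and only if
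$$
\int_1^\infty e^{-hT(u)}\,\frac{du}{a(u)}<\infty .
$$
The borderline net payout is $h\log(1/\alpha)\,w/\log\log w$. Even in the Black–Scholes market, this test corrects a statement of Angoshtari et al. (2016a); see Remark 4.1.

Several ideas behind our proof come from other work. The link between ruin and exponential utility goes back to Ferguson (1965) and Browne (1995). Gaier et al. (2003) and Bayraktar and Cohen (2018) found exponential rates for optimally controlled ruin with a Black–Scholes asset, and Föllmer and Schachermayer (2007) studied exponentially small failure probabilities under a random market price of risk. For the duality between exponential utility and entropy, see Frittelli (2000) and Delbaen et al. (2002). Our equation (2.2) is the ergodic equation for exponential utility studied by Liang and Zariphopoulou (2017). The factor $e^{-hT}$ also has an analog in Lorden's (1971) relation between false alarms and detection delay. To obtain drawdown bounds with no loss beyond a constant, we must handle a floor that the investor's own gains raise, together with investment opportunities that may vanish or be unbounded.

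Section 2 gives the model, identifies $h$, and computes it in examples. In Section 3, we construct the strategy and prove the matching lower bound. Section 4 contains the integral test and applications to proportional and constant payouts.

## 2. Problem statement and preliminary results

Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. The riskless rate is a constant $r\ge0$, and the risky prices follow
$$
dS^i_t/S^i_t=r\,dt+\Sigma^i_t\cdot(\theta_t\,dt+dB_t),
$$
with progressively measurable coefficients. Let $V_t$ be the span of the vectors $\Sigma^i_t$. We assume that $\theta_t\in V_t$ and $V_t\neq\{0\}$, up to a $dt\otimes d\mathbf P$-null set. For $v\in\mathbf R^n$, write $v^\parallel$ for its projection on $V_t$, and $v^\perp=v-v^\parallel$.

We describe a portfolio by its exposure $\pi_t$, the sum of the vectors $\Sigma^i_t$ weighted by the amounts invested. A strategy is *admissible* if $\pi$ is progressively measurable, $\pi_t\in V_t$, and $\int_0^t|\pi_s|^2ds<\infty$ almost surely for every $t$. The value of the fund and its maximum satisfy
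$$
dW_t=-a(W_t)\,dt+\pi_t\cdot(\theta_t\,dt+dB_t),\qquad M_t=m\vee\sup_{s\le t}W_s,\tag{2.1}
$$
with $W_0=w\in(\alpha m,m]$. We follow the fund until $\tau=\inf\{t\ge0:W_t\le\alpha M_t\}$ and define
$$
\phi_t(w,m)=\inf_\pi\mathbf P(\tau<t),\qquad 0<t\le\infty .
$$

**Assumption 2.1.** There are constants $h>0$ and $A\ge1$ and an Itô process $L\ge1$, with $dL_t=b_t\,dt+\zeta_t\cdot dB_t$, such that
$$
b=h-\tfrac12|\theta|^2+\theta\cdot\zeta+\tfrac12|\zeta^\perp|^2\tag{2.2}
$$
and
$$
|\theta|^2+|\zeta|^2\le AL,\qquad |\theta|^2\ge L/A-A,\qquad b\le A-L/A.\tag{2.3}
$$

The process $L$ measures how favorable current opportunities are. Condition (2.3) says that $L$ grows like the squared Sharpe ratio and reverts from large values. It holds for some $A$ whenever $L$, $\theta$, and $\zeta$ are bounded.

**Assumption 2.2.** The function $a$ is positive and continuously differentiable on $(0,\infty)$, and
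$$
-A\le wa'(w)/a(w)\le1 .
$$

The upper bound says that the net payout rate $a(w)/w$ is non-increasing. Both assumptions are in force throughout, except that Corollary 4.2 treats a payout outside Assumption 2.2.

The first result shows that the market determines $h$. The equivalent local martingale measures on $\mathcal F_t$ are the probability measures $\mathbf Q\sim\mathbf P$ with density $\mathcal E(-\int(\theta+\nu)\cdot dB)_t$, in which $\nu_s\perp V_s$. The relative entropy of such a measure is
$$
H(\mathbf Q)=\mathbf E^{\mathbf Q}\log\frac{d\mathbf Q}{d\mathbf P}=\frac12\,\mathbf E^{\mathbf Q}\int_0^t(|\theta_s|^2+|\nu_s|^2)\,ds .
$$
Let $H_t$ be its infimum over these measures.

**Proposition 2.1.** *$\lim_{t\to\infty}H_t/t=h$.*

*Proof.* By (2.2), the drift of $L$ under $\mathbf Q$ is
$$
h-\tfrac12(|\theta|^2+|\nu|^2)+\tfrac12|\nu-\zeta^\perp|^2.\tag{2.4}
$$
Take $\nu=\zeta^\perp$, and stop the density when $L$ reaches $k>L_0$. The stopped density is a martingale by (2.3). Under the resulting measure, the stopped process $L$ has drift at most $h$, so it reaches $k$ by time $t$ with probability at most $(L_0+ht)/k$. Letting $k\to\infty$ shows that the unstopped density is a martingale. Then (2.4) and $L\ge0$ give $H_t\le ht+L_0$.

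Conversely, suppose $H=H(\mathbf Q)<\infty$. By (2.3), $\mathbf E^{\mathbf Q}\int_0^tL_s\,ds\le A(2H+At)$, so the local martingale part of $L$ is a $\mathbf Q$-martingale. Thus, (2.4) gives $H\ge hs-\mathbf E^{\mathbf Q}L_s$ for $s\le t$. For $t\ge 1$, averaging over $s\in[t-\sqrt t,t]$ yields
$$
H\ge h(t-\sqrt t)-A(2H+At)/\sqrt t .
$$
Hence $\liminf H_t/t\ge h$. $\square$

In the Black–Scholes market, we take $L\equiv1$ and $h=\delta=|\theta|^2/2$. In the next two examples, $n=2$, the only risky asset is driven by $B^1$, and $\widetilde B=\rho B^1+\sqrt{1-\rho^2}\,B^2$ with $|\rho|<1$. We identify $\theta$ with its first coordinate. Such computations are familiar; compare Hobson (2004) and Guasoni and Robertson (2012).

**Example 2.1.** In the model of Heston (1993), let $\theta=\mu\sqrt v$ and $dv=k(\bar v-v)\,dt+\xi\sqrt v\,d\widetilde B$, with $\mu,k,\bar v,\xi>0$. Set $\tilde k=k+\rho\xi\mu$ and $\hat k=(\tilde k^2+(1-\rho^2)\xi^2\mu^2)^{1/2}$. Matching coefficients in (2.2) gives
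$$
L=1+\frac{\mu^2v}{\tilde k+\hat k},\qquad h=\frac{\mu^2k\bar v}{\tilde k+\hat k}.
$$
Condition (2.3) holds because $|\theta|^2$ and $|\zeta|^2$ are positive multiples of $v$, and $b$ is a positive multiple of $\bar v-v$. Depending on the parameters, $h$ can be smaller or larger than $\mu^2\bar v/2$, the long-run average of $|\theta|^2/2$. $\square$

**Example 2.2.** In the model of Kim and Omberg (1996), $d\theta=k(\bar\theta-\theta)\,dt+\xi\,d\widetilde B$, with $k,\xi>0$. Set $\tilde k=k+\rho\xi$ and $\hat k=(\tilde k^2+(1-\rho^2)\xi^2)^{1/2}$. Then (2.2) holds with
$$
L=1+\frac{(\theta+k\bar\theta/\hat k)^2}{2(\tilde k+\hat k)},\qquad h=\frac{\xi^2}{2(\tilde k+\hat k)}+\frac{k^2\bar\theta^2}{2\hat k^2}.
$$
Here $L$, $|\zeta|^2$, and $-b$ are quadratics in $\theta$ with positive leading coefficients, which gives (2.3). $\square$

We now measure wealth in units of time. Define
$$
x(w)=\int_1^w\frac{du}{a(u)},\qquad T(m)=x(m)-x(\alpha m),\qquad\lambda(m)=e^{-hT(m)}.
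$$
Because $a$ grows at most linearly, $x(\infty)=\infty$. We may therefore define $m_s$, for $s\ge 0$, by $x(m_s)=x(m)+s$. Set
$$
I_t(m)=\int_0^t\lambda(m_s)\,ds=\int_m^{m_t}\frac{\lambda(u)}{a(u)}\,du,\qquad J_t(w,m)=e^{-h(x(w)-x(\alpha m))}+I_t(m).\tag{2.5}
$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $T_0$ is a threshold that we increase finitely many times. They depend only on $A$, $h$, and $\alpha$. From the lower bound in Theorem 3.1 onward, they may also depend on $L_0$.

**Lemma 2.2.** *For $u\in[\alpha m,2m]$,*
$$
c\le\frac{a(u)}{a(m)}\le C,\qquad |a'(u)|\le\frac C{T(m)},\qquad x(2m)-x(m)\ge cT(m).
$$
*Moreover, $0\le a(m)T'(m)\le1$. In particular, $\lambda$ is non-increasing and $T(m_s)\le T(m)+s$.*

*Proof.* Assumption 2.2 gives $(u/v)^A\le a(v)/a(u)\le v/u$ for $u\le v$. This proves the first estimate and shows that $T(m)$ is within constant factors of $m/a(m)$. The next two estimates follow. Finally,
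$$
a(m)T'(m)=1-\frac{\alpha\,a(m)}{a(\alpha m)}\in[0,1].\qquad\square\tag{2.6}
$$

Write $X=x(W)$ and $p=\pi/a(W)$. By Itô's formula,
$$
dX=\left(-1+p\cdot\theta-\tfrac12a'(W)|p|^2\right)dt+p\cdot dB.\tag{2.7}
$$
By the *drift* of a process, we mean the coefficient of $dt$ in its differential. The *relative drift* of a positive process is its drift divided by its value. For numbers $\gamma$ and $\beta$, put $\Delta=\gamma p+\beta\zeta^\parallel-\theta$ and
$$
D=\gamma-\beta h+\tfrac12|\Delta|^2+\tfrac12(\beta-1)\left(|\theta|^2+\beta|\zeta^\perp|^2\right)+\tfrac12\gamma a'(W)|p|^2.\tag{2.8}
$$

**Lemma 2.3.** *Let $\Phi(x,l)$ be twice continuously differentiable, and let $\gamma=\Phi_x(X,L)$ and $\beta=\Phi_l(X,L)$. Then $U=e^{-\Phi(X,L)}$ satisfies*
$$
\frac{dU}U=\left[D-\tfrac12\left(\Phi_{xx}|p|^2+2\Phi_{xl}\,p\cdot\zeta+\Phi_{ll}|\zeta|^2\right)\right]dt-(\Delta+\theta+\beta\zeta^\perp)\cdot dB .
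$$

*Proof.* Apart from the second derivatives of $\Phi$, the relative drift is
$$
\gamma-\gamma p\cdot\theta+\tfrac12\gamma a'(W)|p|^2-\beta b+\tfrac12|\gamma p+\beta\zeta^\parallel|^2+\tfrac12\beta^2|\zeta^\perp|^2 .
$$
Insert (2.2) and complete the square. The diffusion term follows from $\gamma p+\beta\zeta=\Delta+\theta+\beta\zeta^\perp$. $\square$

## 3. Minimum probability of drawdown when the run-down time is long

We begin with the upper bound. If $a$ is constant, the choice $p=(\theta-\zeta^\parallel)/h$ makes $e^{-hX-L}$ a local martingale. This does not directly bound the probability of reaching a floor, because the fund might reach it when $L$ is large. We therefore replace $L$ by a smoothed minimum of $L$ and the distance to the floor.

**Lemma 3.1.** *Suppose $T(m)\ge T_0$. There is a feedback rule, with $|p|^2\le CL$, that has the following property. If it is used from a finite stopping time $\sigma$ at which $W_\sigma\in(\alpha m,m]$, then*
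$$
\mathbf P(W\text{ reaches }\alpha m\text{ before }m\mid\mathcal F_\sigma)\le Ce^{-h(X_\sigma-x(\alpha m))}.
$$

*Proof.* Write $T=T(m)$ and $Y=X-x(\alpha m)$. For $s>0$, $\eta\in(0,1)$, and a convex function $\Gamma$, all chosen below, let
$$
\Phi(y,l)=\Gamma(y)-\frac{1-\eta}s\log\left(e^{-sy}+e^{-sl}\right),\qquad q=\frac{e^{-sy}}{e^{-sy}+e^{-sl}}.
$$
With $\gamma=\Phi_y$ and $\beta=\Phi_l$, we have
$$
\gamma=\Gamma'+(1-\eta)q,\qquad1-\beta=\eta+(1-\eta)q .
$$
The quadratic form in Lemma 2.3 equals $\Gamma''|p|^2-(1-\eta)sq(1-q)|p-\zeta|^2$.

On a range of $y$ in which $h/2\le\Gamma'\le h$, use the rule
$$
p=\frac{\theta-\beta\zeta^\parallel}{\gamma}.\tag{3.1}
$$
Then $\Delta=0$, $h/2\le\gamma\le h+1$, and $|p|^2+|p-\zeta|^2\le CL$. By Lemmas 2.2 and 2.3, the relative drift of $e^{-\Phi(Y,L)}$ is at most
$$
\Gamma'-h+(1-\beta)\left(1+h-\tfrac12|\theta|^2+C_1sL\right)+C_1L/T,
$$
in which $C_1$ does not depend on $s$, $\eta$, or $\Gamma$.

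Choose $s=1/(8AC_1)$ and $\eta=8AC_1/T$. Because $\eta\le1-\beta$, (2.3) bounds the last display by
$$
\Gamma'-h+(1-\beta)\left(C_2-\frac L{4A}\right),\qquad C_2=1+h+\frac A2.\tag{3.2}
$$
The last term is non-positive if $L\ge l_1:=4AC_2$. Otherwise, it is at most $C_2(\eta+e^{s(l_1-Y)})$. Thus, (3.2) is non-positive if we take
$$
\Gamma'(y)=h-C_2\eta-C_2e^{s(l_1-y)}.
$$
This $\Gamma$ is convex. Define $y_1$ by $C_2e^{s(l_1-y_1)}=h/4$, and take $T_0>y_1+2$ so large that $C_2\eta\le h/4$. Then $\eta<1$, and $h/2\le\Gamma'\le h$ on $[y_1,T]$, as required.

Use (3.1) while $Y\in(y_1,T)$. The resulting equation for $W$ has coefficients that are Lipschitz in $W$ once $L$ is localized, so it has a unique solution until exit. If $Y\le y_1$, set $p=0$.

Until exit, $e^{-\Phi(Y,L)}$ is a non-negative local supermartingale. For all $l\ge1$ and $y\in[y_1,T]$,
$$
\Phi(y_1,l)\le\Gamma(y_1)+y_1,\qquad\Phi(y,l)\ge\Gamma(y)-\frac{\log2}s\ge\Gamma(y_1)+hy-C,
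$$
in which we used $\eta T=8AC_1$. By optional stopping, the conditional probability of reaching $y_1$ before $T$ is at most $Ce^{-hY_\sigma}$. If $Y_\sigma\le y_1$, the claim holds after increasing $C$. $\square$

Suppose $T(m)\ge T_0$. Define a strategy $\pi^*$ in stages. In stage $0$, use the rule of Lemma 3.1 until $W$ reaches $m$. Stage $k\ge1$ starts with $W=M=m_{k-1}$. In that stage, first hold only the riskless asset for one unit of time. Then use the rule of Lemma 3.1 for $[\alpha m_k,m_k]$ until $W$ reaches $m_k$. Only finitely many stages begin in any bounded time interval, so $\pi^*$ is admissible.

**Proposition 3.2.** *If $T(m)\ge T_0$, then, under $\pi^*$, we have $\mathbf P(\tau<t)\le CJ_t(w,m)$ for all $t\le\infty$. The same bound holds conditionally if the strategy is started from $(w,m)$ at any finite stopping time.*

*Proof.* Drawdown occurs in stage $0$ with probability at most $Ce^{-h(x(w)-x(\alpha m))}$. The riskless part of stage $k\ge1$ lowers $X$ by $1$ and leaves
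$$
X-x(\alpha m_k)=T(m_k)-2>0.
$$
Drawdown in this stage requires $W$ to reach $\alpha m_k$ before $m_k$, which has probability at most $C\lambda(m_k)$. It cannot occur before time $k$. Finally, $\sum_{1\le k<t}\lambda(m_k)\le I_t(m)$ because $\lambda$ is non-increasing. None of these estimates depends on the starting value of $L$. $\square$

We turn to the lower bound. In the next four lemmas, $\pi$ is an arbitrary admissible strategy.

**Lemma 3.3.** *There are constants $K_1,K_2>0$ with the following property. Let*
$$
\beta(m)=1+K_1/T(m),\qquad\gamma(m)=h+K_2/T(m).
$$
*If $T(m)\ge T_0$ and $W\in[\alpha m,2m]$, then, with these values in (2.8),*
$$
\beta\le2,\qquad\gamma\le2h,\qquad|p|^2\le C(|\Delta|^2+L),\qquad D\ge\tfrac14|\Delta|^2 .
$$

*Proof.* Whenever $1\le\beta\le2$ and $h\le\gamma\le2h$, the bound on $|p|^2$ follows from (2.3). The last term of (2.8) is then at least $-C_3(|\Delta|^2+L)/T(m)$, with $C_3$ independent of $K_1$ and $K_2$. Therefore,
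$$
D\ge\frac12|\Delta|^2+\frac1{T(m)}\left[K_2-K_1h+\frac{K_1}2\left(\frac LA-A\right)-C_3|\Delta|^2-C_3L\right].
$$
Take $K_1=2AC_3$, $K_2=K_1(h+A/2)$, and $T_0\ge\max(4C_3,K_1,K_2/h)$. $\square$

The next lemma lets us average over periods in which the Sharpe ratio is very small or very large.

**Lemma 3.4.** *There are $C^2$ functions $j_0$ and $j$ on $[1,\infty)$ and a constant $l_2$ such that:*

*(i) $j_0$ is constant for large $l$, and the drift of $j_0(L)$ is at least $h/2-C|\theta|^2$;*

*(ii) $-Cl^3\le j(l)\le-l^3$, and the drift of $j(L)$ is at least $L^3-C|\theta|^2\mathbf 1_{\{L\le l_2\}}$.*

*Proof.* Let $l_0=A(A+1)$. Take $j_0(l)=l$ on $[1,l_0]$, and take $j_0$ constant on $[l_0+1,\infty)$. If $L\le l_0$, then $\zeta$ is bounded and
$$
b\ge h-\tfrac12|\theta|^2-|\theta||\zeta|\ge h/2-C|\theta|^2.
$$
If $L>l_0$, then $|\theta|^2\ge1$ and the drift of $j_0(L)$ is bounded. This proves (i).

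By (2.3), the drift of $L^3$ is $3L^2b+3L|\zeta|^2\le6AL^2-3L^3/A$. Hence, the drift of $-2AL^3$ is at least $2L^3-C_4$ for some $C_4>0$. Set
$$
j(l)=\frac{2C_4}h\left(j_0(l)-\sup j_0\right)-2Al^3,
$$
and choose $l_2\ge l_0+1$ with $l_2^3\ge C_4$. For $L\le l_2$, (ii) follows from (i). For $L>l_2$, it follows from $2L^3-C_4\ge L^3$. $\square$

Assume from now on that $T(m)\ge T_0$, so that $T(M_t)\ge T_0$ for all $t$. For $t\le\tau$, define
$$
N_t=\exp\big(-\gamma(M_t)(X_t-x(\alpha M_t))-\beta(M_t)L_t\big)\le1 .
$$
We show that, up to a small error, $N$ is dominated by the probability of drawdown within a multiple of the run-down time. The proof uses a Hellinger-type estimate; for this technique, see Jacod and Shiryaev (2003, Chapter IV).

**Lemma 3.5.** *There is a constant $K_0$ such that, for every bounded stopping time $\sigma\le\tau$,*
$$
N_\sigma\le2\,\mathbf P\big(\tau\le\sigma+K_0T(M_\sigma)\mid\mathcal F_\sigma\big)+Ce^{-cT(M_\sigma)}\lambda(M_\sigma).
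$$

*Proof.* All expectations are conditional on $\mathcal F_\sigma$. Write $\bar m=M_\sigma$, and freeze $T$, $\gamma$, and $\beta$ at their values at $\bar m$. For $t\ge\sigma$, let
$$
U_t=\exp\big(-\gamma(X_t-x(\alpha\bar m))-\beta L_t\big).
$$
Put $\vartheta=\theta+\beta\zeta^\perp$, and let $Z$ solve $dZ=-Z\vartheta\cdot dB$ with $Z_\sigma=1$. Then $Z$ is a positive supermartingale, and $|\vartheta|\ge|\theta|$.

First, we show that $\mathbf E\sqrt Z$ decays exponentially. The vector $j_0'(L)\zeta$ is bounded. By Lemma 3.4(i), the relative drift of $\sqrt Z\,e^{-\varepsilon j_0(L)}$ is therefore at most
$$
-\tfrac18|\vartheta|^2-\varepsilon\left(h/2-C|\theta|^2\right)+C\varepsilon|\vartheta|+C\varepsilon^2 .
$$
Because $C\varepsilon|\vartheta|\le|\vartheta|^2/16+4C^2\varepsilon^2$, this is at most $-\varepsilon h/4$ for a small constant $\varepsilon>0$. Since $j_0$ is bounded, the choice $K_0=4/\varepsilon$ gives
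$$
\mathbf E\sqrt{Z_{\sigma+K_0T}}\le Ce^{-hT}.\tag{3.3}
$$

Let $\sigma'$ be the earliest of $\tau$, $\sigma+K_0T$, and the time at which $W$ reaches $2\bar m$. On $[\sigma,\sigma']$, we have $W\in[\alpha\bar m,2\bar m]$ and $U\le1$. By Lemmas 2.3 and 3.3, the relative drift of $\sqrt{UZ}$ on this interval is
$$
\tfrac12D-\tfrac18|\Delta|^2\ge0.
$$
Its values at stopping times have second moments at most $1$, so it is a uniformly integrable submartingale. Thus, $\sqrt{N_\sigma}\le\mathbf E\sqrt{U_{\sigma'}Z_{\sigma'}}$.

Split this expectation according to the three ways in which $\sigma'$ can occur. The Cauchy–Schwarz inequality and (3.3) give
$$
\sqrt{N_\sigma}\le\sqrt{\mathbf P(\tau\le\sigma+K_0T)}+Ce^{-hT}+e^{-h(x(2\bar m)-x(\alpha\bar m))/2}.
$$
By Lemma 2.2, $x(2\bar m)-x(\alpha\bar m)\ge(1+c)T$. Squaring completes the proof. $\square$

The last lemma shows that every strategy incurs risk in two ways: by waiting and by raising the maximum. Define
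$$
\Lambda_t=\int_0^t\lambda(M_s)\,\big(ds+dx(M_s)\big).
$$

**Lemma 3.6.** *There is a continuous adapted process $\Psi$ on $[0,\tau]$ such that $\Psi-c\Lambda$ is a local submartingale and*
$$
\Psi_t\le CN_t-c\lambda(M_t),\qquad\Psi_0\ge-CL_0^3\lambda(m).\tag{3.4}
$$

*Proof.* Let
$$
R=\exp\big(\gamma(M)(x(M)-X)-\beta(M)L\big),\qquad z=\frac{M-W}{a(M)}.
$$
Then $\lambda(M)R=e^{K_2}N$ and $R\ge e^{-2L}$. By Lemma 2.2,
$$
0\le z\le C(x(M)-X)\le C(\log R+2L).\tag{3.5}
$$
The functions $f(R)=R-\log(1+R)$ and $g(z)=2z-\log(1+z)$ are increasing and convex on $[0,\infty)$ and vanish at $0$. For small constants $\varepsilon_1$ and $\varepsilon_2$, chosen in that order, set
$$
\Psi=\lambda(M)\big[f(R)+\varepsilon_1j(L)+\varepsilon_2g(z)\big].
$$
This is a function of $(W,L,M)$ that is $C^2$ in $(W,L)$ and $C^1$ in $M$, so Itô's formula applies.

*The terms in $dt$.* Let $\chi=R^2/(1+R)^2$. Then $R^2f''(R)=\chi$ and $Rf'(R)\ge\chi$. The vector $\zeta^\perp$ is orthogonal to $\Delta+\theta$. By Lemmas 2.3 and 3.3, the drift of $f(R)$ is therefore at least
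$$
\chi\left(\tfrac14|\Delta|^2+\tfrac12|\Delta+\theta|^2\right)\ge\tfrac1{12}\chi\left(|\Delta|^2+|\theta|^2\right).
$$
On $\{L\le l_2\}$, we have $\chi\ge c$. Hence, by Lemma 3.4(ii), we can fix $\varepsilon_1$ so that the drift of $f(R)+\varepsilon_1j(L)$ is at least
$$
\tfrac1{12}\chi|\Delta|^2+\varepsilon_1L^3.\tag{3.6}
$$

Put $v=\pi/a(M)$. Because $1\le g'\le2$ and $g''=(1+z)^{-2}$, (2.1) shows that the drift of $g(z)$ is at least
$$
-2|v||\theta|+\frac{|v|^2}{2(1+z)^2}.\tag{3.7}
$$
If $R\le1$, then $z\le CL$ by (3.5), and (3.7) is at least $-2(1+z)^2|\theta|^2\ge-CL^3$. If $R>1$, then $\chi\ge1/4$, and (3.7) is at least $-|v|^2-|\theta|^2\ge-C(|\Delta|^2+L)$ by Lemmas 2.2 and 3.3. In both cases, (3.7) is at least $-C(\chi|\Delta|^2+L^3)$. Comparison with (3.6) shows that, for small $\varepsilon_2$, the drift of $\Psi$ is at least $\varepsilon_1\lambda(M)/2$.

*The terms in $dM$.* The measure $dM$ is carried by $\{W=M\}$. On this set, differentiate with respect to $x(M)$ while holding $W$ and $L$ fixed. The derivative of $\lambda$ lies in $[-h\lambda,0]$ by Lemma 2.2. The derivative of $\log R$ is at least $\gamma\ge h$, because $x(M)-X=0$ and $\beta$ is non-increasing.

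It follows that the derivative of $\lambda f(R)$ is at least $h\lambda\,(Rf'(R)-f(R))\ge0$. The derivative of $\lambda j(L)$ is non-negative because $j<0$. The derivative of $\lambda g(z)$ equals $\lambda$, because $z=0$, $g(0)=0$, and $g'(0)=1$. Together, these terms contribute at least $\varepsilon_2\lambda(M)\,dx(M)$. This proves the local submartingale property.

*The bounds (3.4).* We have $f(R)\le R$ and, by (3.5), $g(z)\le C(R+L)$. Thus, after decreasing $\varepsilon_2$ if necessary,
$$
\Psi\le\lambda(M)\left[CR+C\varepsilon_2L-\varepsilon_1L^3\right]\le CN-\tfrac12\varepsilon_1\lambda(M).
$$
The bound on $\Psi_0$ follows from $f,g\ge0$ and Lemma 3.4(ii). $\square$

We now combine the two halves of this section.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. There are constants $C$, $K$, and $T_0$, depending only on $A$, $h$, $\alpha$, and $L_0$, with the following property. If $\alpha m<w\le m$, $T(m)\ge T_0$, and $KT(m)\le t\le\infty$, then*
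$$
\frac{J_t(w,m)}{C+J_t(w,m)}\ \le\ \phi_t(w,m)\ \le\ \mathbf P^{\pi^*}(\tau<t)\ \le\ C\,J_t(w,m).\tag{3.8}
$$
*Here $J_t$ is given by (2.5), and the left side is read as $1$ if $J_t=\infty$. In particular, $\phi_t$ is within constant factors of $\min(1,J_t)$, and the single strategy $\pi^*$ is optimal up to a constant factor for all these horizons.*

*Proof.* The upper bound is Proposition 3.2. For the lower bound, it suffices to treat $t<\infty$ and then let $t\to\infty$. Fix an admissible strategy, and write $P=\mathbf P(\tau<t)$. Set $K=4(K_0+1)$ and $u=t/K\ge T(m)$.

Let $y=x(w)-x(\alpha m)$, so that $y\le T(m)$. Then $N_0\ge e^{-K_2-2L_0}e^{-hy}$ and $e^{-hy}\ge\lambda(m)$. If $T_0$ is large enough, Lemma 3.5 with $\sigma=0$ gives
$$
P\ge ce^{-hy}\ge c\lambda(m).\tag{3.9}
$$

Next, let $\sigma$ be the earliest of $\tau$, $u$, and the time at which $M$ reaches $m_u$. By Lemma 2.2, $T(M_\sigma)\le T(m)+u\le2u$, so $\sigma+K_0T(M_\sigma)<t$. For large $T_0$, the negative term in (3.4) absorbs the error term in Lemma 3.5. Therefore,
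$$
\Psi_\sigma\le C\,\mathbf P(\tau<t\mid\mathcal F_\sigma).
$$
The local submartingale $\Psi-c\Lambda$ is bounded above, so it is a submartingale. Using (3.4) and (3.9), we obtain
$$
c\,\mathbf E\Lambda_\sigma\le\mathbf E\Psi_\sigma-\Psi_0\le CP.\tag{3.10}
$$

We claim that $\Lambda_\sigma\ge I_u(m)$ on $\{\tau\ge t\}$. Write $M_\sigma=m_s$ with $0\le s\le u$. The integral with respect to $dx(M)$ equals $I_s(m)$, which settles the case $s=u$. If $s<u$, then $\sigma=u$, and the integral with respect to time is at least $u\lambda(m_s)\ge I_u(m)-I_s(m)$. This proves the claim.

Because $\lambda$ is non-increasing, $I_u(m)\ge I_t(m)/K$. Thus, (3.10) gives $(1-P)I_t(m)\le CP$. Together with (3.9), this yields $(1-P)J_t(w,m)\le CP$, which is the lower bound in (3.8). $\square$

**Remark 3.1.** The lower bound computed from $a$ remains valid for a fund whose true net payout is a locally Lipschitz function $\tilde a\ge a$. Indeed, the extra payout adds non-negative drift to $U$ in Lemma 3.5 and to $R$ and $z$ in Lemma 3.6, and $f$ and $g$ are increasing. Likewise, Lemma 3.1 remains valid if $\tilde a\le a$, because $\Phi_y>0$. $\square$

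**Remark 3.2.** Some restriction on the horizon is necessary, because $\phi_t(m,m)=0$ for $t\le T(m)$. By integrating (3.8) in $t$, we see that $\pi^*$ is also optimal up to a constant factor for any independent lifetime that exceeds $KT(m)$ with probability at least $1/2$. Here we use that $J_t$ increases with $t$. Angoshtari et al. (2016a, Remark 3.3) point out that a finite lifetime can make it optimal never to raise the maximum. In our setting, doing so gains at most a constant factor over $\pi^*$, which keeps aiming at new maxima. $\square$

**Remark 3.3.** Suppose $L$ is bounded, and let the constants also depend on its bound. Then the infinite-horizon upper bound is attained by
$$
\pi=\frac{a(W)}h\left(\theta-\zeta^\parallel\right),\tag{3.11}
$$
which depends on neither $\alpha$ nor $m$. To see this, take $\Phi=\gamma y+l$ with $\gamma=h-K_3/T$. Then $\Delta=(\gamma/h-1)(\theta-\zeta^\parallel)$, and (2.8) gives
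$$
D\le-K_3/T+C/T+CK_3^2/T^2.
$$
This is non-positive if first $K_3$, and then $T_0$, is large. The estimate in Lemma 3.1 follows for (3.11), and we sum it over the stages of Proposition 3.2 with the riskless periods omitted. In the Black–Scholes market, (3.11) is exactly the optimal rule of Angoshtari et al. (2016a). $\square$

## 4. Payouts that can be sustained

We now decide when drawdown is certain. No condition on the size of $T(m)$ is needed.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\alpha m<w\le m$. Then $\phi_\infty(w,m)<1$ if and only if*
$$
\int_1^\infty\exp\left(-h\int_{\alpha u}^u\frac{dv}{a(v)}\right)\frac{du}{a(u)}<\infty.\tag{4.1}
$$

*Proof.* Suppose the integral diverges. Define $\underline a\le a$ by
$$
\frac1{\underline a(u)}=\frac1{a(u)}+\frac{T_0}{u\log(1/\alpha)}.
$$
The elasticity of $\underline a$ is a convex combination of $1$ and the elasticity of $a$, so $\underline a$ satisfies Assumption 2.2. Its run-down time is $T+T_0\ge T_0$, and its integral in (4.1) also diverges. Theorem 3.1 and Remark 3.1 give $\phi_\infty(w,m)=1$.

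Suppose the integral converges. Because $x(\infty)=\infty$ and $T$ is non-decreasing, $T(u)\to\infty$. Choose $m'>m$ so large that $T(m')\ge T_0$ and $CJ_\infty(m',m')\le1/2$. By Proposition 3.2, it suffices to reach $m'$ before drawdown with positive probability.

Let $\mathbf e_t$ be a progressively measurable unit vector in $V_t$, and use $\pi=\nu W\mathbf e$ for a large constant $\nu$. For $s\le1\wedge\nu^2\tau$,
$$
\log(W_{s/\nu^2}/w)=\widehat B_s-s/2+E_s,
$$
in which $\widehat B_s=\nu\int_0^{s/\nu^2}\mathbf e\cdot dB$ is a Brownian motion and
$$
|E_s|\le\frac{a(\alpha m)}{\alpha m\,\nu^2}+\frac1\nu\sup_{t\le1}\sqrt{AL_t}.
$$
This bound tends to $0$ almost surely as $\nu\to\infty$.

Fix $\varepsilon>0$ with $4\varepsilon<\min\{1,\log(w/(\alpha m))\}$. With a positive probability that does not depend on $\nu$, the process $\widehat B_s-s/2$ stays within $\varepsilon$ of the increasing line $s(1+\log(m'/w))$ on $[0,1]$. For large $\nu$, it does so with positive probability while also $|E|\le\varepsilon$. On that event, $W$ stays above $\alpha m$ and above $e^{-4\varepsilon}>\alpha$ times its own running supremum, and it passes $m'$ by time $1/\nu^2$. $\square$

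**Example 4.1.** Suppose that, for large $w$,
$$
a(w)=\frac{h\log(1/\alpha)\,w}{\log\log w+q\log\log\log w}.
$$
Then $hT(u)=\log\log u+q\log\log\log u+o(1)$. The integrand in (4.1) is of order
$$
\frac1{u\,\log u\,(\log\log u)^{q-1}},
$$
so drawdown is avoidable with positive probability exactly when $q>2$. Similarly, if $a(w)=\kappa w/\log\log w$ for large $w$, it is avoidable exactly when $\kappa<h\log(1/\alpha)$. For $a(w)=\kappa w^q$ with $q\le1$, it is avoidable exactly when $q<1$. $\square$

**Remark 4.1.** Proposition 4.3 of Angoshtari et al. (2016a), in the version dated 11 December 2015, asserts that drawdown is certain whenever the positive net payout is eventually bounded away from $0$. Example 4.1 shows that this is incorrect. As a direct check, for $a\equiv a_0$, their own Theorem 3.1 gives
$$
\phi_\infty(m,m)=1-\left(1-e^{-\delta(1-\alpha)m/a_0}\right)^{1/(1-\alpha)}<1 .
$$
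The discrepancy comes from an extra factor $\varepsilon$ in their bounds on the function they call $f$. Their Theorem 3.1 does not depend on that proposition. $\square$

**Remark 4.2.** Maximizing the current ratio of drift to variance gives $\pi=2a(W)\theta/|\theta|^2$. In Example 2.2, with $\theta_0\ne0$, this rule makes drawdown certain, even when (4.1) holds.

Indeed, let $\sigma<\infty$ be the first zero of $\theta$. As for Brownian motion, $\int_0^\sigma\theta_s^{-2}ds=\infty$ almost surely. Before $\sigma\wedge\tau$,
$$
dW=a(W)\,(dt+2\theta^{-1}dB^1),
$$
so $e^{-\kappa t}W_t$ is a positive local supermartingale for $\kappa=a(\alpha m)/(\alpha m)$. Hence, almost surely, $W$ is bounded and has finite quadratic variation on $[0,\sigma\wedge\tau)$. On $\{\tau\ge\sigma\}$, however, $a(W)$ is bounded away from $0$, which makes that quadratic variation infinite. Thus, $\tau<\sigma$ almost surely. $\square$

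We close with the two standard payout rules. A proportional net payout makes eventual drawdown certain, so the relevant question is how much the fund can pay over a given horizon.

**Corollary 4.1.** *Suppose Assumption 2.1 holds and $a(w)=\kappa w$. Write $T=\kappa^{-1}\log(1/\alpha)$. If $T\ge T_0$ and $KT\le t<\infty$, then*
$$
c\min\left(1,t\alpha^{h/\kappa}\right)\le\phi_t(m,m)\le C\min\left(1,t\alpha^{h/\kappa}\right).
$$
*For fixed $\varepsilon\in(0,1/2]$, let $\kappa^*(t)$ be the supremum of the rates $\kappa$ for which $\phi_t(m,m)\le\varepsilon$. As $t\to\infty$,*
$$
\kappa^*(t)=\frac{h\log(1/\alpha)}{\log(t/\varepsilon)+O(1)}.
$$

*Proof.* Here $J_t(m,m)=(1+t)\alpha^{h/\kappa}$, which gives the first claim. Consider the two rates for which $hT=\log(t/\varepsilon)\pm C_5$. For large $t$, both satisfy the hypotheses of Theorem 3.1. If the constant $C_5$ is large enough, (3.8) gives $\phi_t\le\varepsilon$ for the smaller rate and $\phi_t>\varepsilon$ for the larger one. By Remark 3.1, the latter inequality holds for all still larger rates. $\square$

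If $r>0$ and the total payout is a constant $rw_s$, the net payout $r(w_s-w)$ vanishes at the safe level $w_s$. Assumption 2.2 then fails, but our bounds still apply well below that level.

**Corollary 4.2.** *Suppose Assumption 2.1 holds, $r>0$, and the net payout is $r(w_s-w)$. If $\alpha m<w\le m\le w_s/4$ and*
$$
\frac1r\log\frac{w_s-\alpha m}{w_s-m}\ge T_0,
$$
*then*
$$
c\left(\frac{w_s-w}{w_s-\alpha m}\right)^{h/r}\le\phi_\infty(w,m)\le C\left(\frac{w_s-w}{w_s-\alpha m}\right)^{h/r},
$$
*with constants that do not depend on $r$ or $w_s$.*

*Proof.* Let $a(u)=r(w_s-u)$ for $u\le w_s/2$, and let $a(u)=rw_s^2/(4u)$ for $u\ge w_s/2$. This function satisfies Assumption 2.2, dominates the true net payout, and agrees with it on $[\alpha m,2m]$. The power in the statement equals $e^{-h(x(w)-x(\alpha m))}$.

The lower bound is (3.9), whose proof involves the payout only on $[\alpha m,2m]$. For the upper bound, use the stages of $\pi^*$ for $a$ without the riskless periods, and hold the riskless asset forever after reaching $w_s$. Only finitely many stages are needed. By Remark 3.1 and the proof of Proposition 3.2, the probability of drawdown is at most $CJ_\infty(w,m)$. Because $a$ is decreasing, (2.6) gives $T(m_s)\ge T(m)+(1-\alpha)s$. Hence,
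$$
I_\infty(m)\le C\lambda(m)\le Ce^{-h(x(w)-x(\alpha m))}.\qquad\square
$$

## References

Agarwal, Ankush and Ronnie Sircar (2018), Portfolio benchmarking under drawdown constraint and stochastic Sharpe ratio, *SIAM Journal on Financial Mathematics*, 9(2): 435-464.

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young (2016a), Optimal investment to minimize the probability of drawdown, *Stochastics*, 88(6): 946-958; arXiv:1506.00166. Numbered statements refer to the version of 11 December 2015.

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young (2016b), Minimizing the probability of lifetime drawdown under constant consumption, *Insurance: Mathematics and Economics*, 69: 210-223.

Bäuerle, Nicole and Erhan Bayraktar (2014), A note on applications of stochastic ordering to control problems in insurance and finance, *Stochastics*, 86(2): 330-340.

Bayraktar, Erhan and Asaf Cohen (2018), Risk sensitive control of the lifetime ruin problem, *Applied Mathematics and Optimization*, 77(2): 229-252.

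Bayraktar, Erhan, Xueying Hu, and Virginia R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, *Insurance: Mathematics and Economics*, 49(2): 194-206.

Browne, Sid (1995), Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, *Mathematics of Operations Research*, 20(4): 937-958.

Chen, Xinfu, David Landriault, Bin Li, and Dongchen Li (2015), On minimizing drawdown risks of lifetime investments, *Insurance: Mathematics and Economics*, 65: 46-54.

Delbaen, Freddy, Peter Grandits, Thorsten Rheinländer, Dominick Samperi, Martin Schweizer, and Christophe Stricker (2002), Exponential hedging and entropic penalties, *Mathematical Finance*, 12(2): 99-123.

Ferguson, Thomas S. (1965), Betting systems which minimize the probability of ruin, *Journal of the Society for Industrial and Applied Mathematics*, 13(3): 795-818.

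Föllmer, Hans and Walter Schachermayer (2007), Asymptotic arbitrage and large deviations, *Mathematics and Financial Economics*, 1: 213-249.

Frittelli, Marco (2000), The minimal entropy martingale measure and the valuation problem in incomplete markets, *Mathematical Finance*, 10(1): 39-52.

Gaier, Johanna, Peter Grandits, and Walter Schachermayer (2003), Asymptotic ruin probabilities and optimal investment, *Annals of Applied Probability*, 13(3): 1054-1076.

Guasoni, Paolo and Scott Robertson (2012), Portfolios and risk premia for the long run, *Annals of Applied Probability*, 22(1): 239-284.

Heston, Steven L. (1993), A closed-form solution for options with stochastic volatility with applications to bond and currency options, *Review of Financial Studies*, 6(2): 327-343.

Hobson, David (2004), Stochastic volatility models, correlation, and the $q$-optimal measure, *Mathematical Finance*, 14(4): 537-556.

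Jacod, Jean and Albert N. Shiryaev (2003), *Limit Theorems for Stochastic Processes*, second edition, Berlin: Springer-Verlag.

Kim, Tong Suk and Edward Omberg (1996), Dynamic nonmyopic portfolio behavior, *Review of Financial Studies*, 9(1): 141-161.

Liang, Gechun and Thaleia Zariphopoulou (2017), Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE, *SIAM Journal on Financial Mathematics*, 8(1): 344-372.

Lorden, Gary (1971), Procedures for reacting to a change in distribution, *Annals of Mathematical Statistics*, 42(6): 1897-1908.

Pestien, Victor C. and William D. Sudderth (1985), Continuous-time red and black: how to control a diffusion to a goal, *Mathematics of Operations Research*, 10(4): 599-611.
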